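# Exact Cycle Relaxations for Multicuts: The Forbidden Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting-plane methods for the multicut problem, also called correlation clustering, start from the linear program given by the cycle inequalities. We determine all patterns of attractive and repulsive edges for which this program is exact for every choice of weights. They are the signed graphs that have no odd wheel, no odd chorded cycle and no split $K_5$ as a minor. This solves a problem posed by Lange, and it is the counterpart for multicuts of Guenin's theorem on weakly bipartite graphs. It yields a max-multiflow min-multicut theorem for any number of commodities, and a restriction on the signs of all further facets of the multicut polytope.

## 1 Introduction

### 1.1 Overview, Motivation

In unsupervised segmentation, each edge of a graph is either *attractive* or *repulsive*, and one seeks the partition that best respects these preferences. The problem is NP-hard. Solvers impose the cycle inequalities, and then add further inequalities or integer constraints.

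Kappes, Speth, Reinelt and Schnörr [1] compared such solvers. On 100 planar segmentation instances, the cycle relaxation certified an optimum in 35 cases, and odd-wheel inequalities left this number unchanged. On dense clustering instances the same inequalities closed the gap. This raises a structural question: *which configurations of attractive and repulsive edges can make the cycle relaxation fail?*

We answer it for all graphs. Up to deleting edges and contracting attractive edges, the configurations are **(i)** odd wheels, **(ii)** odd chorded cycles, and **(iii)** one graph on six vertices.

### 1.2 Related Work

On the **polyhedral** side, cycle and odd-wheel inequalities were studied by Chopra and Rao [3], and chorded-cycle inequalities by Grötschel and Wakabayashi [5]. Chopra [4] showed that cycle inequalities describe the multicut polytope of series-parallel graphs. That result does not use the signs of the weights.

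For **two labels**, the role of the signs is fully understood. Guenin [8] proved that the odd-cycle relaxation is exact precisely when there is no odd $K_5$ minor. Schrijver [9] gave a short proof, and Weller [12] applied the theorem to binary graphical models. These proofs switch the signs along a cut, which is not a symmetry of the multicut problem.

For **an unrestricted number of labels**, Hu's theorem [7] gives exactness when there are at most two repulsive edges. Cornaz [6] introduced the minor relation used here, in a study of integer flows. The closest work is by Lange [2], who posed the characterization problem and found all three types of obstruction. He solved the problem when the attractive edges form a tree or a cycle, and asked whether odd wheels are the only planar obstructions. He also related the general case to minimally nonideal clutters with "fat" cores, for which no classification was available.

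As in [2, 8, 9], our starting point is Lehman's theorem [10, 11]. The dimension count in Lemma 4.3 follows its proof. Comparing two or three minimum covers, and the rotation in Proposition 6.2, are adapted from [9].

### 1.3 Contribution

1. We prove that Lange's list of obstructions is complete (Theorem 2.1).
2. We treat the fat cores that arise from multicuts without classifying fat cores in general.
3. We derive a min–max theorem for multiflows and a necessary condition for facets. The answer to Lange's planar question is a special case.

### 1.4 Organization

Sec. 2 states the theorem. Sec. 3 gives two tools for finding odd wheels, and Sec. 4 describes a minimal counterexample. Secs. 5 and 6 exclude its two possible forms. Consequences follow in Sec. 7 and concluding remarks in Sec. 8. One technical lemma is proved in the appendix.

## 2 Problem Formulation

### 2.1 Basic Definitions

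A *signed graph* $S=(V,E,H)$ has attractive edges $E$ and repulsive edges $H$. We call the latter *demands* and write $G=(V,E)$. Weights $c$ satisfy $c\ge0$ on $E$ and $c\le0$ on $H$.

The *multicut problem* minimizes $\langle c,y\rangle$ over all partitions of $V$, where $y_e=1$ if $e$ joins different parts and $y_e=0$ otherwise. The *cycle relaxation* minimizes it subject to

$$0\le y\le1,\qquad y_e\le\sum_{f\in C\setminus\{e\}}y_f\quad\text{for all cycles }C\text{ of }S\text{ and }e\in C. \tag{1}$$

We call $S$ *exact* if the two optimal values agree for all such $c$.

A *flow* is a cycle with exactly one demand. Put

$$\mathcal P(S)=\{x\in\mathbb R_{\ge0}^{E\cup H} : x(C)\ge1\text{ for every flow }C\}.$$

The substitution $x=y$ on $E$ and $x=1-y$ on $H$ maps (1) into $\mathcal P(S)$, with objective $\langle|c|,x\rangle$ up to a constant. Conversely, $x\in\mathcal P(S)$ yields the point $y_{uv}=\min\{1,\operatorname{dist}_{G,x}(u,v)\}$ of (1). This point has no larger cost, and it is a multicut if $x$ is integral. Hence $S$ is exact if and only if $\mathcal P(S)$ is integral. Such graphs are called flow-partitionable in [2].

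A *minor* of $S$ arises by deleting vertices and edges and contracting attractive edges. Deleting an edge corresponds to a projection of $\mathcal P(S)$, and contracting one to a face. So minors of exact graphs are exact.

### 2.2 The Characterization

The obstructions are listed below. Indices are taken modulo $k$.

| Name | Vertices | Attractive edges | Demands |
|---|---|---|---|
| odd wheel ($k\ge3$ odd) | $o,v_1,\dots,v_k$ | $ov_i$ | $v_iv_{i+1}$ |
| odd chorded cycle ($k\ge5$ odd) | $v_1,\dots,v_k$ | $v_iv_{i+1}$ | $v_iv_{i+2}$ |
| split $K_5$ | $s,t,u,v,a,b$ | $su,sv,ta,tb,ua,ub,va,vb$ | $st,uv,ab$ |

In [2] they are called odd flow-stars, odd flow-circuits and the flow-split-$K_5$.

**Theorem 2.1.** *A signed graph is exact if and only if it has no odd wheel, no odd chorded cycle and no split $K_5$ as a minor.*

*Proof of necessity* [2]. In the first two families, give the attractive edges unit weight and make the demands very heavy. The point with $x=1/2$ on $E$ and $x=0$ on $H$ costs $k/2$, whereas integral solutions cost at least $(k+1)/2$.

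In the split $K_5$, make $st$ very heavy and put $|c|=1$ elsewhere. The value $1/3$ on the ten other edges costs $10/3$. An integral solution avoiding $st$ must meet all triangles of the $K_5$ obtained by identifying $s$ and $t$, so it costs at least $4$. □

Secs. 3–6 and the appendix prove sufficiency.

## 3 Finding Odd Wheels

From now on, *edge*, *path*, *adjacent*, *connected* and *component* refer to $G$. Two disjoint vertex sets are *tied* if a demand joins them. A family of sets is *tied together* if this relation connects it.

An odd wheel minor consists of disjoint connected sets: a *centre*, and an odd number, at least three, of cyclically tied *rim sets* adjacent to the centre.

**Lemma 3.1.** *Let $S$ have no odd wheel minor. Let $Z,L_1,\dots,L_q$, $q\ge1$, be disjoint connected sets, where each $L_i$ is adjacent to $Z$ and consecutive $L_i$ are tied. The sets $A,A'$ below are connected, adjacent to $Z$, and disjoint from the other sets.*

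**(a)** *If $A$ is tied to $L_1$ and to $L_q$, then $q$ is odd.*

**(b)** *It is impossible that $A$ is tied to $L_1$, $A'$ is tied to $L_q$, and $A,A'$ are both adjacent and tied to each other.*

*Proof.* (a) Otherwise $A,L_1,\dots,L_q$ is an odd rim. (b) By (a), applied to $A\cup A'$, the number $q$ is odd. Then $A,L_1,\dots,L_q,A'$ is an odd rim. □

**Lemma 3.2.** *Let a path from $a$ to $a'$ share an edge with a path $R$ that joins the ends of a demand. Then the union of the two paths contains disjoint connected sets $A\ni a$ and $A'\ni a'$ that are adjacent and tied.*

*Proof.* The first and last vertices of the $a$–$a'$ path on $R$ are distinct. Cut $R$ at an edge between them. Attach the initial and final segments of the $a$–$a'$ path to the respective parts. □

## 4 A Minimal Counterexample

Suppose that $S$ is not exact and has none of the three minors. Choose it with $|E|+|H|$ minimum and without isolated vertices.

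### 4.1 Lehman's Theorem

A *clutter* is a family of sets none of which contains another, and a *cover* is a set meeting all members. A clutter is *ideal* if its covering polyhedron is integral. In that case every point of the polyhedron within the unit cube is a convex combination of covers. We identify sets with their incidence vectors.

*Deleting* an element discards the members that contain it. *Contracting* it removes it from all members and keeps the minimal sets. Both operations preserve idealness.

**Theorem 4.1** (Lehman [10], see also [11]). *Let a clutter on $n$ elements be nonideal, with every deletion and contraction ideal. Suppose it is not of the form $\{\{1,\dots,k\},\{0,1\},\dots,\{0,k\}\}$ with $k\ge3$. Then it has exactly $n$ members $P_i$ of minimum size $r$, and each element lies in $r$ of them. The matrix $M$ with rows $P_i$ is nonsingular. There are covers $B_i$ and an integer $d$ with $1\le d\le r-1$ such that*

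$$|P_i\cap B_j|=1+d\,\mathbb I(i=j),\qquad |\{i: e\in B_i,\ f\in P_i\}|=1+d\,\mathbb I(e=f). \tag{2}$$

Start with the clutter of flows of $S$. Contract a maximal set of demands such that the resulting clutter $\mathcal C$ remains nonideal. Call the contracted demands *hard* and the others *soft*.

The ground set $N$ of $\mathcal C$ consists of $E$ and the soft demands. A member is a path joining the ends of a demand, together with that demand if it is soft. By the choices of $S$ and $\mathcal C$, every deletion and contraction of $\mathcal C$ is ideal.

The exceptional clutter does not occur. To see this, represent each soft demand by a pendant edge, so that all members become paths. Let element $0$ be the edge $uv$. The path $\{1,\dots,k\}$ has at least three edges, each incident with exactly one of $u,v$. So it contains edges $up$ and $pv$. The member $\{uv,vp\}$ has ends $u,p$. Thus $\{up\}$ is a member too, a contradiction.

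Hence Theorem 4.1 applies, and $\bar x=\mathbf 1/r$ is a fractional vertex. We call the path in $P_i$ a *core path* and also denote it by $P_i$. Let $\mathbf e_i$ be the $i$-th unit vector, and let $\chi_h$ be the sum of the $\mathbf e_i$ over the core paths of the demand $h$. Then

$$M\bar x=\mathbf 1,\qquad M(B_i-\bar x)=d\,\mathbf e_i,\qquad M\{h\}=\chi_h\ \text{ for soft }h. \tag{3}$$

### 4.2 Core Paths

Every demand has a core path, and no two hard demands are parallel. Otherwise a hard demand could be deleted while $\bar x$ remains a vertex. The core paths of a demand are exactly its shortest paths. Also, $G$ is simple, since exchanging parallel edges in two core paths would give a linear dependence among the rows of $M$.

**Lemma 4.2.** *Core paths of different demands are disjoint or meet in a single subpath. Two core paths of the same demand differ in exactly one cycle.*

*Proof.* Suppose that $P_i$ and $P_j$ contain different subpaths between the same two vertices. Exchanging these subpaths gives two minimum members with sum $P_i+P_j$. By linear independence, the exchange merely swaps $P_i$ and $P_j$. So the paths have the same demand and agree outside the subpaths. □

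We call such a cycle a *bigon* of the demand. Both of its sides have inner vertices.

**Lemma 4.3.** *Let $h$ be a hard demand with $m$ core paths. Then $m\ge r-1$. There is a set $z_h\subseteq N$ that meets all flows of the other demands and satisfies*

$$Mz_h=\mathbf 1-\chi_h,\qquad\text{that is,}\qquad M(\bar x-z_h)=\chi_h. \tag{4}$$

*Proof.* Some $P_j$ belongs to another demand. Otherwise $h$ would be the only demand, and $\mathcal C$ would be ideal by max-flow min-cut.

Since $S\setminus h$ is exact, $\bar x$ is a convex combination of sets meeting all flows of the other demands. These sets satisfy the $n-m$ equations $x(P_i)=1$ of those demands. Each element of $P_j$ occurs in one of the sets, so $r$ of them are affinely independent. Hence $m\ge r-1$.

If $m=1$, then $r=2$ and $d=1$. The sets lie on the line through $\bar x$ and $B_i$, where $P_i$ is the path of $h$. They are therefore $B_i$ and $N\setminus B_i$, and the latter is $z_h$.

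Let $m\ge2$. Undo the contraction of $h$, and consider the points

$$x(\lambda)=(\bar x-\lambda M^{-1}\chi_h,\ \lambda),$$

whose last coordinate belongs to $h$. The $n$ core constraints stay tight, so these points trace an edge of the new covering polyhedron, with $0\le\lambda\le1$. Let $x'$ be its other end. If $x'$ is integral, then $\lambda=1$ and we are done.

Otherwise $x'$ is positive on $E$, since contracting an edge of $S$ gives an exact graph. Some constraint is tight at $x'$ but not at $x(0)$. Its support contains no cycle of $G$, so it misses an edge $f$ of a bigon of $h$. Some core path $P_i$ of $h$ avoids $f$.

Delete $f$. The restriction of $x'$ is a convex combination of covers. These covers are tight on the additional constraint and on the $n-r$ core constraints avoiding $f$. The latter define an affine space of dimension $r$. Since $x'$ is positive on all $r+1$ elements of $P_i\cup\{h\}$, the covers span this space. The space contains the restriction of $x(0)$, so the additional constraint is tight at $x(0)$, a contradiction. □

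The *shores* of $B_i$ or $z_h$ are the components of $G$ that remain after deleting its edges. Every deleted edge joins different shores. Indeed, it lies in some $P_j$ that meets the set only there, and a detour would give an uncovered flow. In particular, no cycle of $G$ meets $B_i$ or $z_h$ exactly once.

**Lemma 4.4.**

**(a)** *If $g$ is soft, then $d\ge2$. The $d+1$ core paths $P_i$ of $g$ with $g\in B_i$ are internally disjoint.*

**(b)** *A hard demand with $m\ge2$ core paths has two internally disjoint ones. If $r=2$, then $m$ is odd.*

*Proof.* (a) By (2) these paths are edge-disjoint, so by Lemma 4.2 they are internally disjoint. For two of them, $B_i$ meets the cycle formed by $P_i$ and $P_j$ in exactly $d$ edges. Hence $d\ge2$, as also shown in [2].

(b) Let $f$ be an edge on a core path of the hard demand $h$. Evaluate (3) and (4) at $f\notin z_h$. This shows that $f$ lies in $B_i$ for exactly $(m+d)/r$ of the core paths $P_i$ of $h$. For $r=2$ it follows that $m$ is odd, and distinct paths of length two are internally disjoint.

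Let $r\ge3$, and suppose that all core paths of $h$ share an inner vertex. By Lemma 4.2 they all agree on one side of it, so they share an edge $f$. Thus $r-1\le m\le r$. Since $r$ divides $m+d$, we get $d=1$, and $f\in B_i$ for one of these paths $P_i$. Then $B_i$ meets the bigon of $P_i$ and another core path of $h$ exactly once, which is impossible. Menger's theorem, applied to the digraph of shortest paths, finishes the proof. □

### 4.3 Cells, Links, Wedges

Fix two sets $K,K'$ among the $B_i$ and $z_h$. Colour $K\setminus K'$ *red* and $K'\setminus K$ *blue*.

- A *cell* is a component of $G$ after deleting the edges in $K\cup K'$.
- A *link* is a pair of cells joined by a coloured edge. It has a well-defined colour, because its cells lie in different shores of exactly one of $K,K'$.
- A core path with exactly one red and one blue edge passes through three cells. Its two links form a *wedge*, with a *middle* and two *ends*. The ends are tied and lie in different shores of both $K$ and $K'$. In particular, they are not linked.
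- A *chain* is a sequence of distinct links in which consecutive links form a wedge.

## 5 Hard Case

In this section all demands are hard.

### 5.1 Pairs of Demands

**Lemma 5.1.** *Let $g,l$ be distinct demands, and form the cells of $z_g,z_l$. Suppose a cell $X$ contains an end of each, and let $\alpha,\beta$ be the cells of the other ends of $g,l$. Then $X$ has no disjoint connected subsets $X',X''$ such that $X''$ contains the two ends and $X'$ is adjacent to $\alpha$ and $\beta$.*

*Proof.* Every core path of $g$ has just one coloured edge, which belongs to the blue link $X\alpha$. The same holds for $l$ and the red link $X\beta$.

Some chain joins these links. Otherwise, put $\xi=1$ on the red edges and $\xi=-1$ on the blue edges of all links reachable from $X\alpha$, and $\xi=0$ elsewhere. Then $M\xi=-\chi_g$, so $\xi=z_g-\bar x$, which is not integral.

Let $G^\circ$ be the graph on the cells other than $X$ formed by the wedges avoiding $X$. Consider successive links $XD,XD'$ among those of the chain that contain $X$. If they form a wedge, then $D,D'$ are tied and the two links have opposite colours. Otherwise at least two links lie between them, since the ends of a wedge are not linked. In that case $D,D'$ are connected in $G^\circ$.

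We thus obtain a sequence of distinct components of $G^\circ$ from $\alpha$ to $\beta$, joined by wedges with middle $X$. Each component is entered and left at a cell linked to $X$. If entry and exit always coincide, the colours alternate, so the number of components is even. Otherwise Lemma 3.2 lets us replace one component by two tied sets, if parity requires it.

Either way, we get disjoint connected sets $L_1\supseteq\alpha,\dots,L_q\supseteq\beta$ with $q$ even. Each is adjacent to $X$, and consecutive ones are tied.

Suppose that $X',X''$ exist, and extend them to a partition of $X$ into two connected sets. Call $L_i$ *near* if it is adjacent to $X'$, and *far* otherwise. Apply Lemma 3.1(a) with centre $X'$, and with $A$ the union of $X''$ and the far sets. It shows that every maximal run of near sets has odd length. With centre $X''$, the same follows for far runs. Since $L_1$ and $L_q$ are near, $q$ is odd, a contradiction. □

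**Lemma 5.2.**

**(a)** *No core path meets the interiors of both sides of a bigon of another demand.*

**(b)** *If $r=2$, the two core paths through an edge have different middle vertices.*

*Proof.* (a) Let $P,P'$ be the two paths of $g=st$. Suppose a core path $R$ of $l$ meets the interiors of the two sides at $p\in P$ and $p'\in P'$.

The path $R$ lies in one shore of $z_l$, say that of $s$. So the edges of $z_l$ on $P,P'$ come after $p,p'$. Since $p,p'$ lie in one shore of $z_g$, the edge of $z_g$ on $R$ is not between them. By symmetry, assume it lies beyond $p'$.

Let $X''$ consist of $P[s,p]$ and the part of $R$ from $p$ away from $p'$. Let $X'$ consist of the parts of $P'$ and $R$ from $p'$ up to their coloured edges. These sets are disjoint by Lemma 4.2 and lie in one cell. This contradicts Lemma 5.1.

(b) Otherwise the two paths share their middle and one end, and they have different demands. Take the middle as $X'$ and the common end as $X''$. □

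### 5.2 Connectivity

**Lemma 5.3.** *For each core path $P$, the components of $G-V(P)$ are tied together.*

*Proof.* Otherwise split the components into two nonempty groups with no demand between them. Let $E_1,E_2$ be the sets of edges incident with the two groups. Then $E_1,E_2,P$ partition $E$. By Lemma 4.2, each core path lies in $E_1\cup P$ or in $E_2\cup P$.

Fix $e\in P$ and $f\in E_2$. By (2), there is $i$ with $e\in B_i$ and $f\in P_i$. This $B_i$ meets every core path in $E_1\cup P$ exactly once. Symmetrically, some $B_j\ni e$ does so for $E_2\cup P$. Then

$$\xi=\{e\}\cup(B_i\cap E_1)\cup(B_j\cap E_2)$$

satisfies $M\xi=\mathbf 1$. Hence $\xi=\bar x$, which is not integral. □

**Lemma 5.4.** *Every vertex $w$ is an end of at least two demands.*

*Proof.* Orient each demand $b$. If an edge $f$ at $w$ lies on a core path of $b$, let $\varepsilon(b,f)=\pm1$ record toward which end of $b$ it leads from $w$. We claim that there are signs $\tau,\sigma$ with $\varepsilon(b,f)=\tau(b)\sigma(f)$.

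Otherwise the bipartite incidence graph of edges and demands has a cycle with negative product. Let $f_1,b_1,\dots,f_k,b_k$ be a shortest one. It has no chord. Call $b_i$ *passing* if $f_i$ and $f_{i+1}$ lead to different ends of $b_i$. The number of passing demands is odd.

A *leg* is the part of a core path beyond $w$, through a given edge at $w$. Let $\Lambda_i$ be the union of a leg of $b_{i-1}$ and a leg of $b_i$, both through $f_i$. By Lemma 4.2, legs of different demands through different edges are disjoint. Thus the only intersections among the $\Lambda_i$ are between $\Lambda_i$ and $\Lambda_{i+1}$ for non-passing $b_i$. If at least three demands are passing, merging the intersecting sets gives an odd rim around $w$.

So suppose only $b_k$ is passing. For $k=2$ this contradicts Lemma 5.2(a). For $k\ge3$ take three rim sets: $\Lambda_1$, $\Lambda_k$, and the parts of the paths of $b_1,b_{k-1}$ from $w$ to their other ends. The last set avoids all $\Lambda_i$, because the cycle has no chord. The demands $b_1,b_{k-1},b_k$ tie these sets cyclically. The set

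$$(\Lambda_2\cup\dots\cup\Lambda_{k-1})\setminus(\Lambda_1\cup\Lambda_k)$$

is connected and adjacent to all three, so it is the centre of an odd wheel. This proves the claim.

Extend $\sigma$ by zero. Then $M\sigma=\sum\pm\chi_h$, summed over the demands ending at $w$. The sum is nonempty because $\sigma\ne0$. A single term would give $\sigma=\pm(\bar x-z_h)$, which is not integral. □

### 5.3 Exclusion of the Hard Case

**Proposition 5.5.** *Not all demands are hard.*

*Proof.* **Case 1: every demand has at least two core paths.** Let $P$ be a core path with ends $s,t$. Every demand has two internally disjoint core paths by Lemma 4.4. So by Lemma 5.2(a), no demand joins different components of $G-V(P)$. By Lemma 5.3, $G-V(P)$ is connected.

By Lemma 5.4, $s$ and $t$ each have another demand. Since demands have distance $r$, these end outside $P$. An inner vertex of $P$ also has a demand. Its two disjoint paths cannot both start along $P$, by Lemma 5.2(a). Hence the interior of $P$ is the centre of an odd wheel with rim $\{s\},\{t\},G-V(P)$.

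**Case 2: some demand has only one core path.** Then $r=2$ by Lemma 4.3. The matrix $M$ is not block diagonal. Otherwise some $B_i$ would meet each row of a nonsingular block exactly once, and so would equal $\bar x$ on that block. Thus $M$ is the incidence matrix of one odd cycle.

By Lemma 5.2(b), $G$ is a closed trail of odd length whose pairs of consecutive edges are the core paths. If no vertex repeats, $S$ is an odd chorded cycle. So some vertex has degree at least four.

We first show that $G$ has no cut vertex $p$. Each component of $G-p$ sends an even number of edges to $p$, and the trail pairs up the edges at $p$. Hence the core paths with middle $p$ tie some components $K_0,\dots,K_q$, $q\ge1$, in a cycle. The two demands of this cycle at $K_0$ end in distinct neighbours $a,a'$ of $p$. Every edge in $K_0$ lies on a core path avoiding $p$, since otherwise some demand would have adjacent ends. Lemma 3.2, applied to an $a$–$a'$ path in $K_0$, now contradicts Lemma 3.1(b).

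Next choose a core path $P=s\,w\,t$ that is the only one of its demand and has $\deg w\ge3$. This is immediate if all demands have one path. Otherwise take two consecutive core paths, exactly one of which is unique for its demand. Its middle is an end of the other demand, which has at least three paths by Lemma 4.4(b).

For each edge $sz$ with $z\notin P$, the core path with middle $z$ through this edge has its other end outside $P$. So every component of $G-V(P)$ adjacent to $s$ is tied to $s$. The same holds for $t$.

Suppose all components of $G-V(P)$ are adjacent to $w$. Lemma 5.3 gives distinct, consecutively tied components $K_1,\dots,K_q$, with $K_1$ adjacent to $s$ and $K_q$ adjacent to $t$. For odd $q$, the sets $\{s\},K_1,\dots,K_q,\{t\}$ form an odd rim around $w$. For even $q$, merge $K_1$ with $s$.

Otherwise Lemma 5.3 gives a demand between a component $K$ adjacent to $w$ and a component $K'$ not adjacent to $w$. The middle of its core path is $s$, say, so $K$ is tied to $s$. Since $s$ is not a cut vertex, $K'$ is adjacent to $t$. Then $\{s\},K,K'\cup\{t\}$ is an odd rim around $w$. □

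## 6 Soft Case

Let $g=uv$ be soft. By Lemma 4.4, $r\ge3$, and there are internally disjoint core paths $P_0,P_1,P_2$ of $g$ with $g\in B_0\cap B_1\cap B_2$. By (2), any two of these covers meet only in $g$.

Let $X_i$ be the shore of $B_i$ containing $u$. It contains $P_j$ for $j\ne i$. The path $P_i$ itself has $d$ edges in $B_i$, so it leaves $X_i$.

**Lemma 6.1.** *Let $i,j\in\{0,1,2\}$ be distinct, and form the cells of $B_i,B_j$. Some cell in $X_j\setminus X_i$ that meets $P_i$ is tied to a cell in $X_i\setminus X_j$ that meets $P_j$.*

The proof is in the appendix.

**Proposition 6.2.** *No demand is soft.*

*Proof.* Lemma 6.1 gives six paths $Q_{ij}\subseteq X_j\setminus X_i$. Each $Q_{ij}$ meets $P_i$ only in its first vertex, and the last vertices of $Q_{ij}$ and $Q_{ji}$ are tied. Contract the interior of $P_i$ to a vertex $w_i$. We obtain a minor with the following properties:

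1. $uv$ is a demand, and each $w_i$ is adjacent to $u$ and $v$.
2. $Q_{ij}$ starts at $w_i$ and avoids $u$, $v$ and the other $w$'s.
3. The last vertices of $Q_{ij}$ and $Q_{ji}$ are tied.
4. Only consecutive paths in the cyclic order $Q_{01},Q_{02},Q_{12},Q_{10},Q_{20},Q_{21}$ can meet.

Among all minors and paths with these properties, minimize the total length of the six paths.

If $Q_{ij}$ is nontrivial, its second vertex lies on $Q_{kj}$, where $k$ is the third index. Otherwise we could contract its first edge and, if necessary, shorten $Q_{ik}$.

Suppose that $Q_{01},Q_{12},Q_{20}$ are all nontrivial, with second vertices $p_0,p_1,p_2$. Each of the six paths contains exactly one $p_i$. Keep only its tail from that vertex, and contract the edges $w_ip_i$. Give each tail the name of the next path in the cyclic order. Properties 1–4 persist and the total length drops, a contradiction.

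By cyclic symmetry, we may therefore assume that $Q_{12}$ is trivial. Then $Q_{02}$ is trivial too, since its second vertex would lie on $Q_{12}$. So $Q_{20}$ is tied to $w_0$, and $Q_{21}$ is tied to $w_1$. Three cases remain.

- If $Q_{20}$ and $Q_{21}$ meet outside $w_2$, then $w_2$ is the centre of an odd wheel with rim $\{w_0,u\}$, $\{w_1,v\}$, $(Q_{20}\cup Q_{21})-w_2$.
- Otherwise, if $Q_{20}$ meets $Q_{10}$, we obtain a split $K_5$. Take $s=w_0$ and $a=w_1$, contract $Q_{21}$ to $b$, and contract $(Q_{20}\cup Q_{10})-\{w_1,w_2\}$ to $t$. The case that $Q_{21}$ meets $Q_{01}$ is symmetric.
- Otherwise $Q_{01}$, $Q_{10}$, $Q_{20}\cup Q_{21}$ is an odd rim around $u$. □

Propositions 5.5 and 6.2 contradict each other. So there is no counterexample, and Theorem 2.1 follows.

## 7 Consequences

Give the edges of $G$ capacities. Give each demand a bound on the flow it may receive, and let this bound also be the penalty for leaving its ends connected.

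**Corollary 7.1.** *The maximum fractional multiflow equals the minimum of deleted capacity plus penalties, for all capacities and bounds, if and only if $S$ has none of the three minors. For such $S$, the multicut problem is solvable in polynomial time.*

*Proof.* The multiflow problem is the linear programming dual of minimization over $\mathcal P(S)$. Separation over $\mathcal P(S)$ is a shortest path problem, so an optimal vertex can be found in polynomial time. □

Large bounds give the usual equality of maximum multiflow and minimum multicut.

**Corollary 7.2.** *Let $\langle c,y\rangle\ge\gamma$ define a facet of the multicut polytope of a simple graph, other than a facet given by (1). Then the signed graph of its nonzero coefficients has one of the three minors.*

*Proof.* Otherwise the inequality is implied by (1). The polytope is full-dimensional [3], so the facet would be given by an inequality of (1). □

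**Corollary 7.3.** *If the underlying graph of $S$ has no $K_5$ minor, in particular if it is planar, then $S$ is exact if and only if it has no odd wheel minor.*

*Proof.* Ignoring signs, the split $K_5$ contracts to $K_5$. Contracting $v_1v_3$ and $v_2v_4$ shortens a chorded cycle by two, and the chorded cycle of length five is $K_5$. □

This bears on the experiments of [1]. Every planar instance with a gap contains an odd wheel as a *minor*. The separation procedure used there detects wheels only as *subgraphs*.

## 8 Conclusion

We determined the sign patterns for which the cycle relaxation solves the multicut problem. The obstructions form two half-integral families and one exceptional graph with denominator three. The theorem concerns pairwise terms. We do not address higher-order terms, or the complexity of recognizing exact signed graphs.

## Appendix

We first prove two lemmas about an arbitrary signed graph without an odd wheel minor.

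Let $uv$ be a demand and $\Omega$ a cycle of $G$ through $u$ and $v$. Assume that $\Omega-\{u,v\}$ has two components, its *arcs*. A *rooting* is a forest containing $V(\Omega)$ in which each tree has exactly one vertex on $\Omega$, its root. A demand *crosses* if its ends are rooted on different arcs.

**Lemma A.1.** *Let $\mathcal L$ be a set of non-root vertices of a rooting that is tied together. Suppose a crossing demand has an end in $\mathcal L$, and let $y,y'$ be the roots of its ends. Then every vertex of the forest that lies in $\mathcal L$ or is tied to $\mathcal L$ is rooted at $y$ or $y'$.*

*Proof.* Otherwise start with the crossing demand, and follow demands through $\mathcal L$ to the first vertex with another root $\rho$. By symmetry, the preceding vertex is rooted at $y$. The final part of this walk leads from a vertex rooted at $y'$, through non-root vertices of the tree of $y$, to a vertex rooted at $\rho$. It yields distinct, consecutively tied components $L_1,\dots,L_q$ of the tree of $y$ minus its root.

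Cut the path $\Omega-y$ at the first edge from $y'$ toward $\rho$. This separates $y'$ from $\rho$, and also $u$ from $v$. The two parts, together with their trees, contradict Lemma 3.1(b) with centre $y$. □

**Lemma A.2.** *There is no family $\mathcal L$ of disjoint connected sets avoiding $\Omega$ with all of the following properties:*

1. *$\mathcal L$ is tied together, and it is tied to vertices $C,C'$ on different arcs.*
2. *Each member is connected to an arc in $G-\{u,v\}$.*
3. *$\mathcal L$ is tied to a vertex $a$, from which a path $Q$ avoiding $\mathcal L$ first reaches $\Omega$ at a vertex other than $C,C'$.*

*Proof.* Contract the members to vertices.

Suppose some rooting contains $Q$ and roots all members on the arcs. Then a demand on the way from $C$ through $\mathcal L$ to $C'$ crosses. But $C,C',a$ have three different roots, contrary to Lemma A.1. So no such rooting exists. By property 2, $Q$ must end at $u$ or $v$, say at $u$.

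Let $U$ be the longest final segment of $Q$ such that every member is connected to an arc in $G-U-v$. Then $U\ne Q$. Let $w$ be the vertex preceding $U$ on $Q$.

Grow trees from the arcs as far as possible in $G-U-\{v,w\}$, and let $W,W'$ be their unions for the two arcs. Some members are not reached. They lie in other components of that graph, each adjacent to $w$. Moreover, $w$ is adjacent to $W$ or $W'$, say to $W$. Root $U$, $w$ and these components at $u$.

Some members are now rooted at $u$. So by Lemma A.1, no demand at a member crosses. On the way from $C$ to $C'$, the demands must therefore pass between $W$ and $W'$ through unreached components. This contradicts Lemma 3.1(b), with centre $w$ and the sets $W\cup\{v\}$ and $W'\cup U$. □

***Proof of Lemma 6.1.*** Take $i=0$ and $j=1$, and suppose the assertion fails.

**Step 1: set-up.** Let $F$ be the set of edges between two given shores of $B_0$, and put $\gamma=|F\cap P_0|$. Every other core path meets $F$ once if its ends lie in these two shores, and not at all otherwise. Hence $MF=\gamma\,\mathbf e_0+\sum\chi_h$ for some set of demands $h$. By (3) and (4), all entries of $(\gamma/d)B_0$ are congruent modulo $1$. So $\gamma\in\{0,d\}$.

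Thus $P_0$ alternates between $X_0$ and a single other shore of $B_0$. The same holds for $P_1$ and $B_1$.

Next, any two links are joined by a chain. To see this, relate two coloured elements if they lie in a common $P_k$ with $k\ne0,1$. On one class of the generated equivalence relation, put $\xi=1$ on red elements and $\xi=-1$ on blue ones. Put $\xi=0$ elsewhere. Then $M\xi=\gamma_0\mathbf e_0-\gamma_1\mathbf e_1$, so

$$d\,\xi=\gamma_0(B_0-\bar x)-\gamma_1(B_1-\bar x).$$

An edge of $P_2$ is uncoloured, which gives $\gamma_0=\gamma_1$. So the class contains all coloured elements. Coloured soft demands can be skipped in a sequence of related elements, because all edges related to one such demand belong to the same link.

Form $G^*$ by contracting each cell not contained in $X_0\cap X_1$. Erase the loops from the images of $P_0,P_1$, obtaining paths $P_0^*,P_1^*$. They form a cycle $\Omega_0$ through $u,v$. Call its contracted vertices *path cells*. Each of the two paths has at least one.

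Let $X$ be the union of the uncontracted cells that meet $\Omega_0$. In links and wedges, we treat $X$ as a single cell. The properties in Sec. 4.3 persist, since $X\subseteq X_0\cap X_1$. Comparing shores shows:

- No two path cells are linked.
- No wedge has both ends among $X$ and the path cells. The only possibility would be one path cell from each path, and this is excluded by assumption.

Take a shortest chain from a link $XC_0$ to a link $XC_1$, where $C_0,C_1$ range over the path cells of $P_0^*,P_1^*$. None of its other links joins $X$ to a path cell.

**Step 2: all wedges of the chain have middle $X$.** Its links are then $XD_0,\dots,XD_m$, with $D_0=C_0$ and $D_m=C_1$. Consecutive $D_k$ are tied. The colours alternate, so $m$ is odd, and $m\ge3$.

Deleting $C_0,C_1$ from $\Omega_0$ leaves two *routes*, one through $u$ and one through $v$. Each component of $G[X]-V(\Omega_0)$ is adjacent to a route. Call it *free* if it is adjacent to both. Add each other component to its route, obtaining connected sets $W_u,W_v$.

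Assign a letter to each of $D_1,\dots,D_{m-1}$:

- $u$, if all its neighbours in $X$ lie in $W_u$, and likewise $v$ for $W_v$;
- otherwise a free component adjacent to it, if there is one;
- otherwise a private letter. In this case the cell is adjacent to both $W_u$ and $W_v$.

*The letters $u$ and $v$ are never consecutive.* Otherwise the core path $R$ of the corresponding wedge meets both routes within $X$. By Lemma 4.2, its intersection with each of $P_0^*,P_1^*$ is a subpath within one route. These two subpaths must lie in different routes, so they avoid $u$ and $v$. The initial and final segments of $R$ therefore root the two cells at vertices of $X$ on different arcs. Extend this to a rooting containing all $D_k$. Since $D_1$ is tied to the root $C_0\notin X$, this contradicts Lemma A.1.

Call a set $\Sigma$ of letters *admissible* if it is a singleton or contains exactly one of $u,v$.

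*Every maximal run of cells with letters in an admissible $\Sigma$ has odd length.* If $u\in\Sigma$, apply Lemma 3.1(a). The centre is $W_u$ together with the free components in $\Sigma$. The set $A$ consists of $C_0$, $C_1$, $W_v$, the other free components, and the cells with letters outside $\Sigma$. The case $v\in\Sigma$ is symmetric. For a single free component, take it as the centre, and let $A$ consist of $\Omega_0$, the rest of $X$, and the cells with other letters. A private letter occurs only once.

Compress each run of equal letters to one letter. This gives a word $\lambda_1\dots\lambda_p$ with $p\ge2$ even, in which admissible runs still have odd length.

Suppose $\lambda_1=\lambda_3=\dots=\lambda_{2k-1}$ and $2k\le p$. Let $\Sigma\supseteq\{\lambda_1,\lambda_{2k}\}$ be admissible. The maximal $\Sigma$-run containing position $2k$ starts at an odd position, so it also contains position $2k+1$. Now $\{\lambda_1,\lambda_{2k}\}\ne\{u,v\}$. Hence this pair is admissible, or it is the intersection of two admissible sets. It follows that $\lambda_{2k+1}=\lambda_1$. By induction $p$ is odd, a contradiction.

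**Step 3: some wedge of the chain has another middle.** The first such wedge has $X$ as an end. Its demand ties a vertex $a\in X$ to a cell. Let $J$ be the component of $G^*-\{u,v\}$ containing that cell.

Say that a link lies in $J$ if its cells other than $X$ do. Take the maximal stretch of consecutive links in $J$ that contains this wedge.

Whenever consecutive links lie in different components, their wedge has middle $X$. By Lemmas 4.3 and 4.4, its demand has two internally disjoint core paths. One passes through $u$ and the other through $v$, and both stay within $X$ and the two end cells. So each end cell $D$ lies on a $u$–$v$ path $P_D$ of $G^*$ whose other vertices are in $X$.

We choose $u$–$v$ paths $P\ni C$ and $P'\ni C'$ as follows. If the stretch is the whole chain, take $P_0^*\ni C_0$ and $P_1^*\ni C_1$. Otherwise, after reversing the chain if necessary, the stretch is followed by a link $XC'$ with $C'\notin J$.

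- If the stretch contains a path cell, let $C$ be one, and let $P$ be its path $P_k^*$. Otherwise the stretch begins with a link $XC$ at which the chain enters $J$, and we take $P=P_C$.
- If $C'$ is a path cell, let $P'$ be its path $P_k^*$. Otherwise take $P'=P_{C'}$.

In this second case, append $XC'$ to the stretch. In both cases $\Omega=P\cup P'$ is a cycle, and the interior of $P$ lies in $J$.

Let $Z$ consist of $X$, $C$, $C'$ and the path cells. Only the first and last links of the stretch can have both cells in $Z$. None of its wedges has both ends in $Z$. Delete $Z$ from the graph formed by the links of the stretch, and let $\mathcal L$ be the family of remaining components. These avoid $\Omega$. We check the three properties of Lemma A.2.

1. Two consecutive links that meet $\mathcal L$ either meet the same member, or form a wedge whose ends tie two members. So $\mathcal L$ is tied together. Some links contain $C$ and others do not, so $C$ is an end of a wedge. The other end of that wedge lies in $\mathcal L$. The same holds for $C'$.
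2. All members lie in $J$.
3. The vertex $a$ is tied to $\mathcal L$. Walk from $a$ within its cell to $\Omega_0$, and then along $P_0^*$ or $P_1^*$ toward $u$. Stop at the first vertex of $\Omega$. This walk avoids $\mathcal L$. It stops in $X$, because $\Omega$ contains a path cell only if it contains that cell's entire path.

This contradicts Lemma A.2. □

## References

[1] J. H. Kappes, M. Speth, G. Reinelt, C. Schnörr. Higher-order segmentation via multicuts. arXiv:1305.6387, 2013.

[2] J.-H. Lange. Flow-partitionable signed graphs. arXiv:2005.01536, 2020.

[3] S. Chopra, M. R. Rao. The partition problem. *Math. Program.* 59:87–115, 1993.

[4] S. Chopra. The graph partitioning polytope on series-parallel and 4-wheel free graphs. *SIAM J. Discrete Math.* 7:16–31, 1994.

[5] M. Grötschel, Y. Wakabayashi. Facets of the clique partitioning polytope. *Math. Program.* 47:367–387, 1990.

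[6] D. Cornaz. Max-multiflow/min-multicut for G+H series-parallel. *Discrete Math.* 311:1957–1967, 2011.

[7] T. C. Hu. Multi-commodity network flows. *Oper. Res.* 11:344–360, 1963.

[8] B. Guenin. A characterization of weakly bipartite graphs. *J. Combin. Theory Ser. B* 83:112–168, 2001.

[9] A. Schrijver. A short proof of Guenin's characterization of weakly bipartite graphs. *J. Combin. Theory Ser. B* 85:255–260, 2002.

[10] A. Lehman. The width-length inequality and degenerate projective planes. In *Polyhedral Combinatorics*, DIMACS Series 1, 1990.

[11] P. D. Seymour. On Lehman's width-length characterization. In *Polyhedral Combinatorics*, DIMACS Series 1, 1990.

[12] A. Weller. Characterizing tightness of LP relaxations by forbidding signed minors. In *UAI*, 2016.
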